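# The Minimax Noise Sensitivity of Algebraic Signal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown vector lies in a closed semialgebraic set of dimension $d\ge1$, such as the sparse vectors, the low-rank matrices or the tensors of low border rank. It is observed through $m$ random linear measurements in white Gaussian noise. We ask when the mean-squared error can be bounded by a multiple of the noise power, uniformly over the set and the noise level. For i.i.d. Gaussian matrices the answer is the same for every such set: the minimax noise sensitivity is finite if and only if $m\ge d+2$.

The upper bound holds for maximum likelihood. It extends, once $m\ge d+2/\alpha$, to every matrix whose rows are independent and satisfy a small-ball condition with exponent $\alpha$. No moment assumption is needed. If the model has algebraic complexity $O(d)$ and the small-ball constants are fixed, the noise sensitivity stays bounded as $d\to\infty$ with $m/d\to\rho>1$. Thus the optimal phase transition, which Reeves and Donoho established for sparse vectors and Gaussian matrices, also holds for low-rank matrices, tensors of fixed order, and phase retrieval. For $k$-sparse $n$-vectors we settle their remaining case $m=k+2$, and show that no matrix with fewer rows has finite sensitivity when $2\le k\le n-2$.

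## I. INTRODUCTION

Many recovery problems have the form
$$y=Ax+w. \tag{1}$$
Here $A$ is a known random $m\times n$ matrix, $w\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, and $x$ is a fixed unknown element of a closed set $K\subset\mathbb R^n$. The most studied sets $K$ are *semialgebraic*: they are described by finitely many polynomial equations and inequalities.

Without noise, the number of measurements is found by counting parameters. If $K$ has dimension $d$, then $d+1$ generic measurements determine a given $x$. With noise, the standard guarantees of an error proportional to $\sigma$ ask for a multiple of $d$, often with logarithmic factors. Is this surplus necessary?

Reeves and Donoho [1] showed that it is not when $x$ is $k$-sparse and $A$ is Gaussian. Their minimax noise sensitivity is finite for $m\ge k+3$ and infinite for $m\le k+1$. It stays bounded when $m/n\to\delta$ and $k/n\to\varepsilon<\delta$. Their proof enumerates the supports and uses the exact law of Gaussian least squares on each. Neither step is available for a curved model observed through structured measurements.

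This paper shows that the phenomenon is nevertheless general. For Gaussian $A$ and every closed semialgebraic $K$ of dimension $d\ge1$, the minimax noise sensitivity $M^*(K,m)$ is infinite for $m\le d+1$, and for $m\ge d+2$,
$$\frac{d}{m-d-1}\ \le\ M^*(K,m)\ \le\ C\,\frac{\Gamma}{m}\exp\Big(\frac{7\Gamma}{m-d}\Big). \tag{2}$$
The constant $C$ is universal. The complexity $\Gamma$, defined below, is $O(d)$ for low-rank matrices and for low-rank tensors of fixed order. No assumption is made on the norm, conditioning or incoherence of $x$. An upper bound of the same form holds for heavy-tailed and rank-one measurements that satisfy a small-ball condition.

### A. Problem Formulation

Following [1], define
$$M^*(K,m)=\inf_g\ \sup_{x\in K}\ \sup_{\sigma>0}\ \frac{\mathbb E\|g(A,Ax+w)-x\|^2}{\sigma^2}, \tag{3}$$
where $g$ ranges over measurable estimators and the expectation is over $A$ and $w$. We call $A$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. Dividing $A$ by $\sqrt m$ and the squared error by $n$, as in [2], multiplies (3) by $m/n$. Logarithms are natural.

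*The matrix.* We say that $A$ satisfies the *small-ball condition* with $\alpha\in(0,1]$ and $\kappa>0$ if its rows $a_1,\dots,a_m$ are independent and
$$\mathbb P\big[|\langle a_i,u\rangle|\le t\big]\le(\kappa t)^\alpha\qquad\text{for all unit vectors }u\text{ and all }t>0. \tag{4}$$
There are two main families of examples.

- The entries are independent with densities bounded by $B$. Then $\langle a_i,u\rangle$ has density at most $\sqrt2B$ [3], so (4) holds with $\alpha=1$. Gaussian and Cauchy entries are included.
- The coordinates of $a_i$ are polynomials of degree at most $s$ in a log-concave random vector, and $\mathbb E\,a_ia_i^T\succeq I$. The Carbery–Wright inequality [4] bounds the probability in (4) by $Cs\,t^{1/s}$, so $\alpha=1/s$ and $\kappa=(Cs)^s$. With standard Gaussian vectors, this covers rank-one measurements $\xi_1\otimes\dots\otimes\xi_s$ of a tensor. It also covers the measurements $\xi\xi^*$ of a Hermitian matrix that arise in phase retrieval.

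*The signal class.* A point $u$ of a set $S$ is a *peak* of $S$ with center $v$ if $\|u'-v\|<\|u-v\|$ for all other $u'\in S$ near $u$. Isolated points are peaks.

For integers $d,D\ge1$, we call $K$ *$(d,D)$-tame* if it lies in the closure of an increasing union of compact sets $K_j$ such that:

1. each $K_j$ has Hausdorff dimension at most $d$;
2. for every affine subspace $L\subseteq\mathbb R^n$ and every center $v$, the set $K_j\cap L$ has at most $D$ peaks.

The *complexity* is $\Gamma=d+\log D$. Tameness is invariant under translation. Proposition 2 shows that every semialgebraic set is tame, with an explicit $D$.

### B. Relation to Previous Work

Noise sensitivity was studied for $\ell_1$ methods in [2] and for optimal estimation of i.i.d. signals in [5]. The minimax problem (3) for sparse vectors is that of [1], the closest earlier work. For sparse vectors and Gaussian matrices, Verzelen [6] found minimax risks with the shape of the right side of (2), for $m$ at least a fixed multiple of $k$.

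For general models, the known results are of two kinds. The first kind reaches the dimension count with a weaker conclusion. Noiseless identifiability from $d+1$ measurements is proved in [7], [8], and [7] also studies local condition numbers. For $m>d$, Li, Lee and Bresler [9] obtain Hölder-type stability on bounded sets. Barański, Gutman and Śpiewak [10] obtain inverses that are pointwise Lipschitz up to a logarithm. These results do not bound (3).

The second kind gives errors proportional to the noise but needs a surplus of measurements. Examples are the restricted isometry analysis of low-rank matrices [11] and the small-ball method [12], [13]. For general polynomial models, the covering bounds of Zhang and Kileel [14] carry a logarithm of the ambient dimension. The results below give error proportional to the noise, in mean square, at the dimension count.

Several ideas in the proofs are borrowed. Describing an optimizer by its few active constraints, and treating the other constraints as fresh randomness, is the principle of sample compression [15] and of the scenario approach [16]. The counts of critical points and sign patterns follow Milnor [17] and Warren [18]. The splitting of vectors used for discrete entries is due to Rudelson and Vershynin [19].

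## II. UPPER BOUNDS

The maximum likelihood (ML) estimate $\hat x$ is a solution of
$$\min_{u\in K}\|y-Au\|. \tag{5}$$
It does not use $\sigma$. Its error is controlled by the distance from $x$ to the farthest point with nearly the same measurements,
$$\omega_x(\eta)=\sup\big\{\|u-x\|:\ u\in K,\ \|A(u-x)\|\le\eta\sqrt m\big\}.$$
The following inequality is the basis of the paper. It is proved in Section IV.

**Theorem 1.** *Let $K$ be $(d,D)$-tame, let $A$ satisfy the small-ball condition, and let $m>d$. Put $q=\alpha(m-d)$. For all $x\in K$ and $\eta>0$,*
$$\mathbb E\big[\omega_x(\eta)^q\big]\le 24^mD\,(\kappa\eta)^q. \tag{6}$$

The order of the moment depends on $K$ only through $d$. Curvature and singularities enter only through the factor $D$.

In particular, the sublevel sets in (5) are almost surely bounded. For closed $K$ a minimizer therefore exists, and $\hat x$ denotes any measurable choice.

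The next result, proved in Section IV-A, supplies $D$.

**Proposition 2.** *Let $K$ be the closure of $G_1(Z_1)\cup\dots\cup G_J(Z_J)$. Suppose that each $Z_i\subseteq\mathbb R^N$ is the common zero set of polynomials of degree at most $\ell$, and that each $G_i:\mathbb R^N\to\mathbb R^n$ is a polynomial map of degree at most $\ell$, where $\ell\ge2$. If $\dim K\le d$, then $K$ is $(d,D)$-tame with*
$$D=J(2\ell)^{N+1}.$$
*Every closed semialgebraic set has such a description.*

| Class $K$ | Dimension $d$ | $(J,N,\ell)$ | $\Gamma$ |
|---|---|---|---|
| $k$-sparse $n$-vectors | $k$ | $(\binom nk,\,k,\,2)$ | $O(k\log(en/k))$ |
| $n_1\times n_2$ matrices of rank $\le r$, where $r\le\min(n_1,n_2)$ | $r(n_1+n_2-r)$ | $(1,\,r(n_1+n_2),\,2)$ | $O(d)$ |
| $n_1\times\dots\times n_s$ tensors of border rank $\le r$ | $\dim K$ | $(1,\,r\sum_i n_i,\,s)$ | $O(d\,s\log s)$ |
| $\{zz^*:z\in\mathbb C^{n_1}\}$ | $2n_1-1$ | $(1,\,2n_1,\,2)$ | $O(d)$ |

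To check the third row, let $n_1$ be the largest side. We may assume $r\le n_2\cdots n_s$, since at that rank $K$ is the whole space. Then $K$ contains a linear space of dimension $rn_1$, so $N\le sd$.

We also need to know how much of the noise the model can fit. The following bound is proved in Section IV-B.

**Lemma 3.** *There is a universal constant $C_0$ with the following property. Let $K$ be $(d,D)$-tame, let $x\in K$, and let $A$ be any fixed matrix. With the convention $0/0=0$, put*
$$Z=\sup_{u\in K}\frac{\langle w,A(u-x)\rangle}{\sigma\|A(u-x)\|}.$$
*Then $\mathbb P[Z\ge C_0\,j\sqrt\Gamma\,]\le e^{-j^2/2}$ for $j=0,1,2,\dots$*

**Theorem 4.** *Let $K$ be closed and $(d,D)$-tame, and let $A$ satisfy the small-ball condition. For $0<p\le\alpha(m-d)$, all $x\in K$ and all $\sigma>0$,*
$$\mathbb E\|\hat x-x\|^p\le C_p\Big(\frac{\kappa^2\sigma^2\Gamma}{m}\Big)^{p/2}\big(24^mD\big)^{\frac{p}{\alpha(m-d)}}, \tag{7}$$
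*where $C_p$ depends only on $p$. In particular, if $m\ge d+2/\alpha$, then*
$$M^*(K,m)\le C_2\,24^{2/\alpha}\kappa^2\,\frac\Gamma m\exp\Big(\frac{7\Gamma}{\alpha(m-d)}\Big). \tag{8}$$

*Proof:* Expanding $\|y-A\hat x\|^2\le\|w\|^2$ gives $\|A(\hat x-x)\|\le2\sigma Z$. Put $\eta_0=2C_0\sigma\sqrt{\Gamma/m}$. On the event $j\le Z/(C_0\sqrt\Gamma)<j+1$, the error is at most $\omega_x((j+1)\eta_0)$, which depends only on $A$. Conditioning on $A$ and applying Lemma 3 gives
$$\mathbb E\|\hat x-x\|^p\le\sum_{j\ge0}e^{-j^2/2}\,\mathbb E\big[\omega_x((j+1)\eta_0)^p\big].$$
By (6) and Jensen's inequality, the last expectation is at most $(24^mD)^{p/q}(\kappa(j+1)\eta_0)^p$. Summing proves (7). For (8), write $24^m=24^{m-d}24^d$ and use $2\log24<7$. ∎

Taking limits in (8) gives the large system bound. The ambient dimension may grow at any rate.

**Corollary 5.** *Fix $\alpha$, $\kappa$ and $h$. Consider a sequence of problems as in Theorem 4 with $d\to\infty$, $\Gamma\le hd$ and $m/d\to\rho\in(1,\infty)$. Then*
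$$\limsup M^*(K,m)\le C_2\,24^{2/\alpha}\kappa^2\,\frac h\rho\exp\Big(\frac{7h}{\alpha(\rho-1)}\Big).$$

For example, take any $\rho>1$. A matrix or fixed-order tensor from a low-rank class of large dimension $d$ is recovered with bounded noise sensitivity from $\lceil\rho d\rceil$ Gaussian rank-one measurements. Likewise $zz^*$ is recovered from $\lceil2\rho n_1\rceil$ noisy intensities $|\langle\xi_i,z\rangle|^2$ with complex Gaussian $\xi_i$.

Matrices with $\pm1$ entries violate (4). For them (3) is infinite on sparse vectors, because two columns coincide with positive probability. The transition nevertheless survives outside an exponentially rare event, as proved in Section IV-C.

**Theorem 6.** *Let the entries of $A$ be i.i.d. copies of a fixed subgaussian variable with mean zero and variance one. Consider $(d,D)$-tame classes $K\subset\mathbb R^n$ with $m/n\to\delta\in(0,\infty)$, $d/n\to\varepsilon<\delta$ and $\log D=O(n)$. There are $T,c>0$ such that, for all large $n$, all $x\in K$ and all $\eta>0$,*
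$$\mathbb P[\omega_x(\eta)>T\eta]\le e^{-cn}.$$
*Consequently, with probability at least $1-e^{-cn}-e^{-m/2}$, every solution of (5) is within $4T\sigma$ of $x$.*

## III. LOWER BOUNDS

Each bound in this section is obtained by placing on $x$ a prior that does not depend on $A$. The bounds hold even if the estimator knows $\sigma$.

### A. Bounds from the tangent space

The first bound extends the known-support bound of [1].

**Theorem 7.** *Suppose $K$ contains a $d$-dimensional $C^1$ manifold. Let the columns of $U$ be an orthonormal basis of its tangent space at a point $x_0$. For any random matrix $A$,*
$$M^*(K,m)\ge\mathbb E\operatorname{tr}\big[(U^TA^TAU)^{-1}\big], \tag{9}$$
*where the trace is $+\infty$ if the matrix is singular.*

*Proof:* Write the manifold near $x_0$ as a graph $\phi(\theta)$, with $U^T(\phi(\theta)-x_0)=\theta$ and Jacobian $\phi'(0)=U$. An estimator $g$ gives an estimator $U^T(g-x_0)$ of $\theta$ whose error is no larger.

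Give $\theta$ independent coordinates with density proportional to $\cos^2(\pi\theta_i/2R\sigma)$ on $[-R\sigma,R\sigma]$. This prior has Fisher information $\pi^2(R\sigma)^{-2}I$. The van Trees inequality [20] bounds the error matrix below by the inverse of the sum of the prior information and the mean sample information. Conditionally on $A$, the Bayes risk divided by $\sigma^2$ is therefore at least
$$\operatorname{tr}\Big[\big(\mathbb E_\theta[\phi'(\theta)^TA^TA\phi'(\theta)]+\pi^2R^{-2}I\big)^{-1}\Big].$$
Let $\sigma\to0$ and then $R\to\infty$, using Fatou's lemma. ∎

**Corollary 8.** *Let $K$ be closed and semialgebraic of dimension $d\ge1$.*

1. *For Gaussian $A$, $M^*(K,m)$ is finite if and only if $m\ge d+2$, and then (2) holds.*
2. *For any random matrix, $M^*(K,m)=\infty$ if $m<d$.*
3. *If $\mathbb E A^TA\preceq mI$, then $M^*(K,m)\ge d/m$.*

*Proof:* A semialgebraic set is a finite union of connected analytic manifolds, the largest of dimension $d$ [21]. So (9) applies. For Gaussian $A$ its right side is an inverse Wishart mean, equal to $d/(m-d-1)$ for $m\ge d+2$ and infinite otherwise. The upper bound follows from Proposition 2 and (8). Part 2 holds because $AU$ has rank below $d$. Part 3 follows from $\operatorname{tr}(H^{-1})\ge d^2/\operatorname{tr}H$ and Jensen's inequality. ∎

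Corollaries 5 and 8 place the phase transition at $m/d=1$ for every semialgebraic model with $\Gamma=O(d)$ and every small-ball ensemble with fixed constants. For isotropic rows, they also show that ML attains the minimax order $d/m$ once $m/d$ is bounded away from one.

### B. Bounds from confusing distant points

If $\|Ax-Ax'\|\le\sigma$, the two laws of $y$ are within $1/2$ in total variation. Hence every estimator $g$ satisfies
$$\mathbb P_x\big[\|g-x\|\ge r\mid A\big]+\mathbb P_{x'}\big[\|g-x'\|\ge r\mid A\big]\ge\tfrac12\qquad\text{for }r\le\tfrac12\|x-x'\|. \tag{10}$$

Call a semialgebraic set $K$ of dimension $d$ *non-flat* if $K\setminus L$ has dimension $d$ for every affine $d$-plane $L$. Sparse vectors with $k<n$ and matrices with $r<\min(n_1,n_2)$ are examples. For such sets and Gaussian matrices, the range of moments in (7) is exactly right.

**Theorem 9.** *Let $K$ be closed, semialgebraic and non-flat, of dimension $d\ge1$. Let $A$ be Gaussian and $m>d$. There are $c,C>0$, depending on $K$ and $m$, such that for all $t\ge1$,*
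$$c\,t^{-(m-d)}\le\inf_g\sup_{x\in K}\sup_{\sigma>0}\mathbb P\big[\|g-x\|\ge t\sigma\big]\le C\,t^{-(m-d)}.$$
*For $p>0$, the minimax $p$-th moment of $\|g-x\|/\sigma$ is finite if and only if $p\le m-d$.*

*Proof:* The upper bounds follow from (7) and Markov's inequality. It remains to prove the lower tail bound, which also makes the moments with $p>m-d$ infinite.

Decompose $K$ into connected analytic manifolds. By non-flatness, two of the $d$-dimensional pieces $S,S'$, possibly equal, do not lie in a common $d$-plane. The function $\operatorname{dist}(x'-x,T_xS)^2$ is analytic on $S\times S'$. If it vanished identically, every plane $x+T_xS$ would equal the affine hull of $S'$, which would then contain $S$. So it is not identically zero. The same holds with the roles of $S$ and $S'$ exchanged. Hence there are $x_0\in S$ and $x_0'\in S'$ such that $h=x_0'-x_0$ lies in neither tangent space.

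Choose $B_0\in\mathbb R^{d\times n}$ with $B_0h=0$ that is injective on both tangent spaces. The implicit function theorem gives a bounded neighborhood $\mathcal U$ of $B_0$, a ball $V\subset\mathbb R^d$, and points $\phi_B(z)\in S$, $\psi_B(z)\in S'$, continuous in $(B,z)\in\mathcal U\times V$, such that
$$B\phi_B(z)=B\psi_B(z)=z.$$
We may assume that these points lie in patches of finite area within $\|h\|/4$ of $x_0$ and $x_0'$, respectively.

Let $\mu$ be normalized surface measure on the union of the two patches, and let $z$ be uniform on $V$. The map $B$ expands $d$-dimensional volume by at most $\|B\|^d$. So the laws of $\phi_B(z)$ and $\psi_B(z)$ are at most $C'\mu$, uniformly over $B\in\mathcal U$.

Now let $B$ consist of the first $d$ rows of $A$, and suppose $B\in\mathcal U$. The two points are at distance between $\|h\|/2$ and $3\|h\|/2$, and they agree on the first $d$ measurements. For $\sigma\le\|h\|$, their remaining measurements differ by at most $\sigma$ in norm with probability at least $c'(\sigma/\|h\|)^{m-d}$. Averaging (10) gives
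$$2C'\int\mathbb P_x\big[\|g-x\|\ge\|h\|/4\big]\,d\mu(x)\ge\tfrac12\,\mathbb P[B\in\mathcal U]\;c'(\sigma/\|h\|)^{m-d}.$$
Take $\sigma=\|h\|/(4t)$. ∎

For sparse vectors, Corollary 8 shows that $m=k+2$ Gaussian measurements suffice. No other matrix does with fewer.

**Theorem 10.** *Let $K$ be the set of $k$-sparse vectors in $\mathbb R^n$, with $2\le k\le n-2$. For every random or deterministic matrix with $m\le k+1$ rows, $M^*(K,m)=\infty$.*

*Proof:* By adding rows, assume $m=k+1$. Give $x$ a uniformly random support of size $k$ and standard Gaussian entries on it. By Fatou's lemma it suffices to show, for each fixed $A$, that the Bayes risk is at least $c(A)\sigma$ for small $\sigma$, with $c(A)>0$. If some $k$ columns are dependent, the risk does not even tend to zero. So assume that every $k$ columns are independent.

There is a vector $h\ne0$ in $\ker A$ supported on $\{1,\dots,k+2\}$. This set is the union of $S=\{1,\dots,k\}$ and $S'=\{3,\dots,k+2\}$. Write $h=x_0-x_0'$ with $x_0\in\mathbb R^S$ and $x_0'\in\mathbb R^{S'}$. The hyperplanes $A\mathbb R^S$ and $A\mathbb R^{S'}$ share a subspace $E$ of dimension $k-1$. Let $e$ and $e'$ be unit vectors orthogonal to $E$ in the respective hyperplanes.

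For $\zeta\in E$ and $t\in\mathbb R$, define $x\in\mathbb R^S$ and $x'\in\mathbb R^{S'}$ by
$$Ax=Ax_0+\zeta+te,\qquad Ax'=Ax_0+\zeta+te'.$$
Restrict $\zeta$ to a small fixed ball and $t$ to $|t|\le\sigma/2$. For small $\sigma$ we then have $\|Ax-Ax'\|\le\sigma$ and $\|x-x'\|\ge\|h\|/2$. Both parametrizations are affine bijections, so on this region the prior dominates a fixed multiple of the image of $d\zeta\,dt$ under each. The region has volume proportional to $\sigma$. Integrating (10) proves the claim. ∎

### C. Dependence on the complexity

The exponential factor in (2) cannot be removed in general.

**Proposition 11.** *Let $J\ge16$ and $K=\mathbb R^d\times\{e_1,\dots,e_J\}$, where the $e_i$ are the standard basis of $\mathbb R^J$. Then $K$ is $(d,2J)$-tame. For Gaussian $A$ and $m>d$,*
$$M^*(K,m)\ge\tfrac18\big(J^{1/(m-d)}-1\big).$$
*If $\log J\ge d$, the right side is at least $\frac{\Gamma}{24m}\exp\big(\frac{\Gamma}{6(m-d)}\big)$.*

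*Proof:* Exhaust $\mathbb R^d$ by balls. An affine section of a ball has at most two peaks, which gives tameness.

Let the first block of $x$ be $\mathcal N(0,\gamma I)$ and let the index $i$ be uniform and independent of it. Write $A=[A_1\ A_2]$ and $\Sigma=\sigma^2I+\gamma A_1A_1^T$. The Gaussian entropy bound and Jensen's inequality in $A_2$ give
$$I(i;y\mid A)\le\tfrac12\,\mathbb E\log\det(I+\Sigma^{-1})\ \xrightarrow[\gamma\to\infty]{}\ \tfrac{m-d}2\log(1+\sigma^{-2}).$$
Choose $\sigma^{-2}=J^{1/(m-d)}-1$, so that the limit is $\frac12\log J$. By Fano's inequality, any guess of $i$ fails with limiting probability at least $1/4$. A failure of the nearest-point guess forces squared error at least $1/2$. This proves the first bound. The second uses $\Gamma\le3\log J$ and $e^z-1\ge ze^{z/2}$ for $z\ge0$. ∎

## IV. PROOF OF THEOREM 1

We cover the set of small measurement vectors by boxes and study the farthest point of $K$ in each box. That point belongs to a short list determined by at most $d$ rows. The other rows are independent of the list, and they are unlikely to be small on a distant point.

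**Lemma 12.** *Let $K'$ be compact, and let $Q$ be an intersection of finitely many closed half-spaces that meets $K'$. For Lebesgue almost every $v$, the set $K'\cap Q$ has a unique point $u^*$ farthest from $v$. This point is a peak of $K'\cap L$ with center $v$, where $L$ is the intersection of the bounding hyperplanes that contain $u^*$ (and $L=\mathbb R^n$ if there are none).*

*Proof:* The function $v\mapsto\max_{u\in K'\cap Q}(\|u\|^2-2\langle u,v\rangle)$ is finite and convex, hence differentiable almost everywhere. Each farthest point $u$ gives a subgradient $-2u$, which proves uniqueness. The constraints not used to define $L$ are strict at $u^*$. Thus all points of $K'\cap L$ near $u^*$ lie in $Q$, and those other than $u^*$ are strictly closer to $v$. ∎

We will also use the following observation. If $K'$ has Hausdorff dimension at most $d$, then each linear image of $K'$ in $\mathbb R^{d+1}$ is Lebesgue null. Therefore, for fixed vectors $c_1,\dots,c_M$ and almost every $\tau\in(0,\infty)^M$,
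$$\text{each }u\in K'\text{ satisfies }|\langle c_i,u\rangle|=\tau_i\text{ for at most }d\text{ indices }i. \tag{11}$$

For $\tau\in(0,\infty)^m$, let $Q_\tau=\{u:|\langle a_i,u\rangle|\le\tau_i\text{ for all }i\}$.

**Lemma 13.** *Let $K'$ be one of the compact sets in the definition of tameness, and let $A$ have $m>d$ independent rows. For almost every $(\tau,v)$ the following holds. Almost surely, $K'\cap Q_\tau$ is empty or has a unique point $u^*$ farthest from $v$. For every Borel function $f\ge0$,*
$$\mathbb E f(u^*)\le3^mD\ \sup_{u\in\mathbb R^n}\ \max_{|I|=m-d}\ f(u)\prod_{i\in I}\mathbb P\big[|\langle a_i,u\rangle|\le\tau_i\big], \tag{12}$$
*where $f(u^*)$ is read as zero if the set is empty.*

*Proof:* For each $A$, the conclusions of Lemma 12 and (11) hold for almost every $(\tau,v)$. By Fubini's theorem, for almost every $(\tau,v)$ they hold almost surely. Fix such a pair.

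For $S\subset\{1,\dots,m\}$ with $|S|\le d$ and signs $s\in\{\pm1\}^S$, let $\mathcal P_{S,s}$ be the set of peaks, with center $v$, of
$$K'\cap\{u:\langle a_i,u\rangle=s_i\tau_i\text{ for }i\in S\}.$$
This set has at most $D$ elements and depends only on the rows in $S$. Being a peak is a Borel condition, so its elements can be listed measurably. By Lemma 12 and (11), $u^*$ belongs to one of these sets. Hence
$$f(u^*)\le\sum_{S,s}\ \sum_{u\in\mathcal P_{S,s}}f(u)\prod_{i\notin S}\mathbf 1\big\{|\langle a_i,u\rangle|\le\tau_i\big\}.$$
In each term, keep exactly $m-d$ of the indicators and condition on the rows in $S$. The expectation of the product then factors. There are at most $3^m$ pairs $(S,s)$, which gives (12). ∎

We now prove Theorem 1. Translate $K$ so that $x=0$. Let $\mathcal B$ be the set of vectors $b$ of $m$ positive integers with $\|b\|\le2\sqrt m$. Every such vector has $\sum_ib_i\le2m$. Counting and the arithmetic–geometric mean inequality give
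$$|\mathcal B|\le\binom{2m}{m}\le4^m,\qquad\prod_{i=1}^mb_i\le2^m. \tag{13}$$
Let $R_{b,j}$ be the largest norm of a point of $K_j\cap Q_{\eta b}$, or zero if there is none.

Suppose $u\in K$ and $\|Au\|\le\eta\sqrt m$. The vector with entries $b_i=\lfloor|\langle a_i,u\rangle|/\eta\rfloor+1$ belongs to $\mathcal B$, and $u$ is in the interior of $Q_{\eta b}$. Since $u$ is a limit of points of $\bigcup_jK_j$,
$$\omega_0(\eta)\le\lim_{j\to\infty}\ \max_{b\in\mathcal B}R_{b,j}, \tag{14}$$
where the limit is increasing.

Fix $b$, $j$ and $\theta>0$. Choose a pair $(\tau,v)$ to which Lemma 13 applies with $K'=K_j$, and such that
$$\eta b_i\le\tau_i\le(1+\theta)\eta b_i,\qquad\|v\|\le\theta\eta. \tag{15}$$
Whenever $u^*$ exists, the triangle inequality gives $\|u^*\|\ge R_{b,j}-2\theta\eta$. Otherwise $R_{b,j}=0$.

Take $f(u)=\|u\|^q$. Since $q=\alpha(m-d)$, the powers of $\|u\|$ cancel: for $u\neq0$ and $|I|=m-d$, conditions (4), (13) and (15) give
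$$\|u\|^q\prod_{i\in I}\mathbb P\big[|\langle a_i,u\rangle|\le\tau_i\big]\le\prod_{i\in I}(\kappa\tau_i)^\alpha\le2^m\big((1+\theta)\kappa\eta\big)^q.$$
By (12),
$$\mathbb E\big[(R_{b,j}-2\theta\eta)_+^q\big]\le6^mD\big((1+\theta)\kappa\eta\big)^q.$$
Let $\theta\to0$, sum over $b\in\mathcal B$, and let $j\to\infty$ in (14). Monotone convergence gives (6). ∎

### A. Proof of Proposition 2

Take $K_j=\bigcup_iG_i(Z_i\cap\{\|z\|\le j\})$. These sets are compact and increasing. Their union is dense in $K$, and their dimension is at most $d$. A peak of a union is a peak of every piece that contains it. So it suffices to treat one piece $G(Z)$, and we assume $J=1$.

Fix $j$, $L$ and $v$. Add a variable $z_0$ and consider
$$W=\{(z,z_0)\in\mathbb R^{N+1}:\ z\in Z,\ G(z)\in L,\ \|z\|^2+z_0^2=j^2\},$$
which $G$ maps onto $K_j\cap L$. Let $P$ be the sum of the squares of the defining polynomials of $W$, and let $F=\|G(z)-v\|^2$. Both have degree at most $2\ell$.

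Let $u_1,\dots,u_r$ be distinct peaks of $K_j\cap L$. Choose disjoint closed balls of radius $\beta$ around them, so small that $u_i$ is the unique point of $K_j\cap L$ in its ball that is farthest from $v$. The sets
$$U_i=\{(z,z_0):\ \|G(z)-u_i\|\le\beta,\ \|(z,z_0)\|\le2j\}$$
are compact and disjoint. Put $F_i=\|u_i-v\|^2$.

On $W\cap\partial U_i$ we have $\|G(z)-u_i\|=\beta$, and so $F<F_i$. Thus $P$ is positive on the compact set $\partial U_i\cap\{F\ge F_i\}$. For large $\lambda$ it follows that $F-\lambda P<F_i$ on all of $\partial U_i$, for every $i$. On the other hand, $F-\lambda P=F_i$ at any point of $W$ that maps to $u_i$. So the maximum of $F-\lambda P$ over $U_i$ strictly exceeds its maximum over $\partial U_i$.

This remains true after adding a small linear form. By Sard's theorem, the form can be chosen so that all critical points are nondegenerate. The resulting polynomial has a critical point inside each $U_i$. By Bézout's theorem, $N+1$ equations of degree at most $2\ell-1$ in $N+1$ variables have at most $(2\ell-1)^{N+1}$ nondegenerate solutions. Hence $r\le(2\ell)^{N+1}$.

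Finally, a semialgebraic set is a finite union of sets defined by polynomial equations and strict inequalities. Each inequality $p(u)>0$ can be replaced by the equation $t^2p(u)=1$ in a new variable $t$. This gives a description of the required form, in which the $G_i$ are coordinate projections. ∎

### B. Proof of Lemma 3

Again let $x=0$, and put $\mathcal V=\{Au/\|Au\|:u\in K,\ Au\ne0\}$. We first show that the half-spaces $H_z=\{g\in\mathbb R^m:\langle g,z\rangle>0\}$, $z\in\mathcal V$, have VC dimension at most $5\Gamma$.

Suppose they shatter $g_1,\dots,g_M$, and set $c_i=A^Tg_i$. For each $S\subseteq\{1,\dots,M\}$ there is a point $u\in K$ with $\langle c_i,u\rangle>0$ exactly for $i\in S$. Hence, for all sufficiently small positive $\tau_i$, the set $K$ meets all $2^M$ open cells cut out by the hyperplanes $\langle c_i,u\rangle=\tau_i$. Choose such a $\tau$ so that (11) holds for every $K_j$. Some $K_j$ then meets all the cells.

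Choose $v$ so that Lemma 12 applies to $K_j$ and each closed cell. The farthest point of each cell is a peak of the section of $K_j$ by the $l\le d$ hyperplanes through that point. It belongs to at most $2^l$ closed cells. Therefore
$$2^M\le D\sum_{l\le d}\binom Ml2^l\le D\,4^d\sum_{l=0}^M\binom Ml2^{-l}=D\,4^d(3/2)^M,$$
which gives $M\le5\Gamma$.

Haussler's theorem [22] states that, in a class of sets of VC dimension $V$, a subfamily whose pairwise symmetric differences have probability at least $t\in(0,1]$ has at most $e(V+1)(2e/t)^V$ members. The standard Gaussian measure of $H_z\triangle H_{z'}$ is the angle between $z$ and $z'$ divided by $\pi$, and so is at least $\|z-z'\|/\pi$. The Euclidean covering numbers therefore satisfy
$$\log N(\mathcal V\cup\{0\},t)\le C\,\Gamma\log(C/t),\qquad0<t\le2.$$
Dudley's entropy bound [23] gives $\mathbb EZ\le C_1\sqrt\Gamma$. Since $Z$ is a 1-Lipschitz function of $w/\sigma$, Gaussian concentration gives $\mathbb P[Z\ge\mathbb EZ+j]\le e^{-j^2/2}$. As $\Gamma\ge1$, the lemma holds with $C_0=C_1+1$. ∎

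### C. Proof of Theorem 6

The standard operator norm and restricted isometry bounds for subgaussian matrices [23] give constants $B,\gamma,c_1>0$ with the following property. For large $n$, there is an event $\mathcal E$ of probability at least $1-e^{-c_1n}$ on which $\|A\|\le B\sqrt m$ and $\|Az\|\ge\frac12\sqrt m\|z\|$ for all $z$ with at most $\gamma n$ nonzero entries.

Put $\beta=1/(4B+2)$. Call $u\ne0$ *spread* if its distance from these sparse vectors is at least $\beta\|u\|$. On $\mathcal E$, a vector that is not spread satisfies
$$\|Au\|\ge\big(\tfrac12(1-\beta)-B\beta\big)\sqrt m\,\|u\|=\tfrac14\sqrt m\,\|u\|. \tag{16}$$

Let $u$ be a spread unit vector. After its $\lfloor\gamma n\rfloor$ largest entries are removed, what remains has norm at least $\beta$ and entries of size at most $(\gamma n)^{-1/2}$. Condition on the entries of $a_i$ in the removed positions and apply the Berry–Esseen theorem. This gives
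$$\mathbb P\big[|\langle a_i,u\rangle|\le t\big]\le C(t+n^{-1/2})\qquad\text{for all }t>0,$$
with $C$ independent of $n$ and $u$.

Let $x=0$ and $T_0\ge16$, and use (15) with $\theta=1$. If $R_{b,j}>(T_0+2)\eta$, then $\|u^*\|>T_0\eta$, whereas $\|Au^*\|\le\|\tau\|\le4\eta\sqrt m$. On $\mathcal E$, inequality (16) forces $u^*$ to be spread. Apply (12) with $f$ the indicator of the spread vectors of norm greater than $T_0\eta$. Together with (13) and (14), this gives
$$\mathbb P\big[\omega_0(\eta)>(T_0+2)\eta\big]\le e^{-c_1n}+24^mD\,\Big[C\Big(\frac2{T_0}+\frac1{\sqrt n}\Big)\Big]^{m-d}.$$
Since $(m-d)/n\to\delta-\varepsilon>0$ and $\log D=O(n)$, the last term is at most $e^{-n}$ for a sufficiently large constant $T_0$ and all large $n$. Take $T=T_0+2$.

Finally, any solution of (5) has $\|A(\hat x-x)\|\le2\|w\|$, and $\|w\|\le2\sigma\sqrt m$ with probability at least $1-e^{-m/2}$. The choice $\eta=4\sigma$ completes the proof. ∎

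## V. DISCUSSION

For semialgebraic models and Gaussian matrices, finite noise sensitivity requires exactly $d+2$ measurements, one more than the $d+1$ that give noiseless identifiability. When the complexity is $O(d)$, the large system transition lies at $m/d=1$ for every small-ball ensemble with fixed constants. The dimension locates the transition, and the complexity controls the size of the sensitivity above it.

Two further consequences follow directly. First, the $d+2$ law holds for every closed set of dimension $d\ge1$ that is definable in an o-minimal expansion of the real field. An example is the closure of the range of a sigmoid network. Indeed, the peaks of $K\cap\{\|u\|\le R\}\cap L$ form a definable family of sets. Each set is countable, because each peak is the unique maximizer in some rational ball. Their sizes are therefore uniformly bounded [24], so $K$ is tame. Theorem 7 applies by $C^1$ cell decomposition.

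Second, Theorem 1 gives guarantees for all signals at once. Let $K$ be a cone as in Proposition 2. Then $K-K$ is $(d',D')$-tame with $d'=\dim(K-K)\le2d$ and $D'=J^2(2\ell)^{2N+1}$. Applying (6) at the origin gives, for $m>d'$,
$$\mathbb P\Big[\inf_{u\ne u'\in K}\frac{\|A(u-u')\|}{\sqrt m\,\|u-u'\|}\le t\Big]\le24^mD'(\kappa t)^{\alpha(m-d')}.$$

The results have three limitations. The estimator (5) is not computationally efficient in general. The constants are not optimized, and for sparse vectors they do not improve the numerical bounds of [1]. The hypotheses exclude entrywise sampling and matrices with dependent rows.

It also remains open which individual models have exponentially large sensitivity near the transition. Proposition 11 shows that some do, whereas for a linear subspace and Gaussian $A$ the sensitivity is exactly $d/(m-d-1)$.
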